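\documentclass[11pt, a4paper]{article}

\usepackage{amsmath, amssymb, theorem}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defin}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\ind}{\mathbb{I}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Flank-weighted Significance Pursuit: The shortest possible intervals for change-points in the median}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust Narrowest Significance Pursuit (RNSP) finds intervals that all contain a change in the median with a given probability, for every signal and for all noise with independent symmetric signs. We determine how short intervals with this guarantee can be, and introduce Flank-weighted Significance Pursuit (FSP), which attains the optimum at well-separated change-points. The answer has a phase transition, located for symmetric unimodal noise at a jump equal to the interquartile range. Above it, a length that is bounded in the sample size $T$ suffices. Below it, order $\log T$ is necessary even for a single change-point, and at slowly vanishing significance levels the optimal length is $(1+o(1))J^{-1}\log T$ with an explicit $J$. This is over 33 times shorter than the length guaranteed for RNSP. We also find the optimum among rank-based procedures with the same guarantee, a class that includes RNSP. It is at least four times longer, and is of order $\log T$ for every jump size. FSP has finite-sample coverage under weaker assumptions than RNSP, and needs no knowledge of the noise distribution, the jumps or the spacings.
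\end{abstract}

\section{Introduction}

An estimated change-point is of limited use unless we can say how sure we are that a change occurred, and how precisely it has been placed. Such statements are available from multiscale confidence sets \citep{fms14, vbm22}, from families of local tests \citep{f24a, f24b, jw24, gf25, cgwwz25}, from false discovery rate control \citep{dw26} and from conformal inference \citep{hr26}. They differ greatly in what they ask of the noise. Robust Narrowest Significance Pursuit \citep[RNSP]{f24b} asks particularly little: its main theorem guarantees that all the returned intervals contain a change in the median with probability at least $1-\alpha$, whatever the signal, provided that the signs of the noise are independent and symmetric.

This paper asks how short intervals with that guarantee can be. Suppose that the $T$ observations happen to have independent noise with distribution function $F$, and a jump of size $\kappa$ far from other change-points. Let $Q(\kappa)$ be the largest probability that $F$ gives to an interval of length $\kappa$. We prove the following.
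\begin{itemize}
\item If $Q(\kappa)>1/2$, intervals of bounded length are possible when the spacings are proportional to $T$.
\item If $Q(\kappa)<1/2$, the length must be of order $\log T$. When $\alpha\to0$ slowly, the optimal length is $(1+o(1))\log T/J(\kappa)$, with $J$ defined in (\ref{eq:IJ}).
\item For procedures that use only the ranks of the data, the corresponding optimum is $(1+o(1))\log T/I(\kappa)$ for every $\kappa$, where $I\le J/4$.
\end{itemize}
The first two lengths are attained by one procedure, Flank-weighted Significance Pursuit (FSP), which has finite-sample coverage in a wider model than RNSP. FSP tests each window with a sign statistic, and lets the data on the two sides of the window decide how large a multiplicity correction is needed. The closest earlier work is as follows.

RNSP is our starting point. We take from it the inferential target, the device of testing every constant level through the signs of the residuals, and the recursive search, which goes back to \citet{f24a}. Theorem 4.1 and Corollary 4.1 of \citet{f24b} bound the lengths of RNSP intervals, for i.i.d.\ continuous noise, by about $(1+\sqrt2)^2\Delta^{-2}\log T$, where $\Delta$ measures the jump on the probability scale. The bound for FSP is asymptotically smaller throughout the range of that corollary. At well-separated jumps of fixed size it is smaller by a factor exceeding 33 when $Q(\kappa)\le1/2$, and by an unbounded factor otherwise. As RNSP is rank-based, no sharper analysis or recalibration of it could match FSP.

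Lean Bonferroni Changepoint Detection \citep{jw24} combines local two-sample tests with deterministic weights, and attains the optimal constant for \emph{detection} under Gaussian noise. \citet{gf25} treat piecewise polynomials, with asymptotic coverage and widths that are optimal up to logarithmic factors. The nonparametric tests of \citet{jw24} and \citet{cgwwz25} are calibrated for data that are exchangeable between change-points, which excludes the heterogeneity and dependence allowed here. Multiscale Quantile Segmentation \citep{vbm22} allows heterogeneity, but the coverage of its intervals is asymptotic.

Lengths free of $\log T$ are known under stronger assumptions. \citet{vflr23} obtain such localisation rates for independent sub-Gaussian noise, and observe that these yield confidence intervals if all change-points are known to be strong. \citet{hr26} obtain confidence intervals of optimal order in a model with a single change between two exchangeable segments. Our results identify the jump sizes for which $\log T$ can be removed when the signal is arbitrary and only the signs of the noise are restricted.

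Several of our tools are borrowed. Multiscale sign tests for median curves appear in \citet{dj04}, and randomised signs for noise with conditional median zero in \citet{cd09}. Estimating the number of true hypotheses in a Bonferroni correction is studied by \citet{fg09} and \citet{g09}. Computing the weight of a test from other data is the principle of cross-weighting \citep{ih21}. To our knowledge, the two weights used by FSP, the phase transition and the matching lower bounds are new.

Section \ref{sec:mot} gives the model and the search algorithm. Section \ref{sec:fsp} defines the tests and proves the coverage guarantee. Section \ref{sec:len} contains the upper and lower bounds on the lengths, and Section \ref{sec:disc} discusses their limitations. The remaining proofs are in the Appendix.

\section{Motivation and algorithmic setting}
\label{sec:mot}

\subsection{FSP: model and objective}

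We observe
\[
Y_t=f_t+Z_t,\qquad t=1,\ldots,T,
\]
where $f\in\mathbb{R}^T$ is arbitrary. Its change-points $\eta_1<\dots<\eta_N$ are the indices $\eta$ with $f_\eta\ne f_{\eta+1}$, and we set $\eta_0=0$, $\eta_{N+1}=T$. Time intervals are sets of consecutive integers, and their length is their cardinality. An interval \emph{contains the change-point} $\eta$ if it includes both $\eta$ and $\eta+1$. A Rademacher variable equals $\pm1$ with probability $1/2$ each.

\begin{assumption}
\label{ass:z}
On a possibly enlarged probability space, there are independent Rademacher variables $\xi_1,\ldots,\xi_T$ such that $\xi_tZ_t\ge0$ for all $t$.
\end{assumption}

This holds whenever the conditional probabilities $p_t^+$ and $p_t^-$ of $Z_t>0$ and $Z_t<0$, given the earlier signs, are at most $1/2$. Indeed, put $\xi_t=\sign(Z_t)$ if $Z_t\ne0$. If $Z_t=0$, use independent randomisation to put $\xi_t=1$ with probability $(1/2-p_t^+)/(1-p_t^+-p_t^-)$, and $\xi_t=-1$ otherwise. Assumption \ref{ass:z} therefore covers the independent symmetric signs required by RNSP. It also covers all independent noise with median zero, whether sign-symmetric or not.

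A \emph{procedure} maps $Y$ to a collection of intervals. The lower bounds use the following terms.

\begin{defin}
A procedure is \emph{honest} at level $\alpha$ if, for every $f$ and every $Z$ whose signs are independent Rademacher variables, all its intervals contain a change-point with probability at least $1-\alpha$. It is \emph{causally honest} if this is only required of those $Z$ for which $\sign(Z_t)$ is a Rademacher variable independent of $(Z_1,\ldots,Z_{t-1})$ for all $t$. It is \emph{rank-based} if its output does not change when a strictly increasing function is applied to all the observations.
\end{defin}

RNSP is rank-based. With an exactly calibrated threshold it is honest, by Theorem 3.1 of \citet{f24b}.

\subsection{The search algorithm}

Section \ref{sec:fsp} declares certain intervals of length at least two to be \emph{significant}. This is done once, using the whole sample. The output $\mathcal S$ of FSP is then obtained by setting $\mathcal S=\emptyset$ and calling $\textsc{FSP}(1,T)$, which is the exhaustive, no-overlap form of the RNSP search.

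\begin{algorithmic}[1]
\Function{FSP}{$s$, $e$}
\If{$[s,e]$ has a significant sub-interval}
\State let $[\tilde s,\tilde e]$ be the shortest one (the leftmost in case of ties) and add it to $\mathcal S$
\State $\textsc{FSP}(s,\tilde s)$
\State $\textsc{FSP}(\tilde e,e)$
\EndIf
\EndFunction
\end{algorithmic}

\section{FSP: measuring deviation from the constant model}
\label{sec:fsp}

\subsection{Deviation measure and weights: motivation and definition}

For $z,x\in[0,1]$, let
\[
K(z,x)=\frac{1-z}{2}\log\frac{1-z}{1+x}+\frac{1+z}{2}\log\frac{1+z}{1-x},\qquad \psi(z)=K(z,0).
\]
This is the Kullback--Leibler divergence between the Bernoulli laws with means $(1-z)/2$ and $(1+x)/2$. It is continuous as a map into $[0,\infty]$, non-decreasing in each argument, and at least $(z+x)^2/2$ by Pinsker's inequality. The function $\psi$ increases strictly from $0$ to $\log2$. If $X$ is a sum of $n$ independent indicators with means at least $(1+x)/2$, then Chernoff's bound gives
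\begin{equation}
\label{eq:chernoff}
P\{X\le n(1-z)/2\}\le e^{-nK(z,x)}.
\end{equation}

A \emph{window} is an interval $[s,s+n-1]\subseteq[1,T]$ split into its first $a\ge1$ points $A_1$ and its last $b=n-a\ge1$ points $A_2$. For a candidate level $\theta\in\mathbb R$, define
\begin{gather*}
u_i(\theta)=\max\left\{0,\ \frac{2\,\#\{t\in A_i:Y_t<\theta\}}{|A_i|}-1,\ \frac{2\,\#\{t\in A_i:Y_t>\theta\}}{|A_i|}-1\right\},\\
D(\theta)=a\,\psi(u_1(\theta))+b\,\psi(u_2(\theta)),\qquad p(\theta)=4\{1+D(\theta)\}e^{-D(\theta)}.
\end{gather*}
We will see that $p(\theta)$ is a valid $p$-value for the hypothesis that $f\equiv\theta$ on the window. Correcting it for all $T$ locations is wasteful if only a few of them could produce a false rejection. We use two statistics to recognise this situation.

For $l=1,\ldots,\lceil\log_2T\rceil$, put $L_l=\lceil2^{-l}T\rceil$. The \emph{flanks} of the window at scale $l$ are $[s-L_l,s-1]$ and $[s+n,s+n+L_l-1]$, each intersected with $[1,T]$. The grid $\mathcal G_n=\{k/n:k\in\mathbb Z,\ |k|<n^2\}$ divides the real line into $2n^2$ left-closed cells, two of them unbounded. We write $\theta_-\le\theta<\theta_+$ for the ends of the cell of $\theta$.

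\medskip
\noindent{\bf The record statistic.} For each flank, take the minima of $\#\{t\in A:Y_t<\theta_-\}$ and of $\#\{t\in A:Y_t>\theta_+\}$ over its sub-intervals $A$ of length $n$, with $\min\emptyset=n+1$. Let $k_l(\theta)$ be the largest of these four minima, and set
\[
R_l(\theta)=\beta(k_l(\theta)),\qquad\text{where }\beta(k)=P\{\mathrm{Bin}(n,1/2)<k\}.
\]
If a flank held $r$ disjoint windows with true level in the cell of $\theta$, the smallest of their one-sided sign-test $p$-values would be about $1/r$. A large $R_l(\theta)$ thus indicates that one of the flanks holds few such windows.

\medskip
\noindent{\bf The separation statistic.} Set $S_l=1$ if there are $w\in\mathcal G_n$, $\rho\in\{1/n,2/n,\ldots,1\}$ and an ordering $(\Phi,\Phi')$ of the two flanks such that
\begin{itemize}
\item for all $m\le|\Phi|$, at least $m(\rho+1/n)-n$ of the $m$ observations in $\Phi$ nearest to the window are strictly below $w$;
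\item for all $m\le|\Phi'|$, at least $m(3/2-\rho+1/n)-n$ of the $m$ observations in $\Phi'$ nearest to the window are strictly above $w$.
\end{itemize}
Otherwise set $S_l=0$. The reason for the number $3/2$ is that, whatever the magnitudes of the noise, about half of the observations must stay on the same side of $w$ as the signal. As a result, one long stretch of signal cannot support both requirements.

\begin{defin}
\label{def:sig}
The weight of a window at level $\theta$ is
\begin{equation}
\label{eq:W}
W(\theta)=\frac1T+\frac{1}{36n^5}\max_l\,4^{-l}\max\{R_l(\theta),S_l\}.
\end{equation}
An interval of length $n$ is \emph{significant} if, for some split $(a,b)$, we have $p(\theta)\le\alpha n^{-3}W(\theta)$ for all $\theta\in\mathbb R$.
\end{defin}

Both sides of the last inequality are step functions of $\theta$, with jumps only at data points and grid points. FSP can therefore be computed in polynomial time. We write FSP$_0$ for the rank-based version in which $W(\theta)$ is replaced by $1/T$.

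\subsection{Coverage guarantee}

The weights depend on the magnitudes of the noise, about which nothing is assumed. The next result bounds them by functions of $f$ and $\xi$ alone.

\begin{prop}
\label{prop:budget}
Let Assumption \ref{ass:z} hold and fix $n\ge2$. Let $\mathcal N$ be the set of $s$ for which $f$ is constant on $[s,s+n-1]$, and let $W_s$ be the weight of that interval at its true level $f_s$. There are variables $W_s^*\ge W_s$, depending only on $f$ and $\{\xi_t:t\notin[s,s+n-1]\}$, such that $\sum_{s\in\mathcal N}\Ex W_s^*\le2$.
\end{prop}

\noindent{\bf Proof.} Fix $l$, and divide $[1,T]$ into at most $2^l$ blocks of length at most $L_l$.

\emph{Record statistic.} Group the elements $s\in\mathcal N$ by their block, their residue modulo $n$ and the cell of $f_s$. There are at most $2^l\cdot2n^3$ groups. Consider the minimum of $\#\{t\in A:Y_t<\theta_-\}$ over the right flank of $s$, with $\theta=f_s$. If the group of $s$ has $r$ later elements, their $r$ intervals are disjoint and lie in this flank. On each such interval $A$ we have $f\ge\theta_-$, so the count is at most $X_A=\#\{t\in A:\xi_t=-1\}$. Hence $\beta$ of the minimum is at most $\min_A\beta(X_A)$, taken over these $r$ intervals and read as $1$ if $r=0$.

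The $X_A$ are independent $\mathrm{Bin}(n,1/2)$ variables. For $u\in[0,1]$, let $k$ be the largest integer in $[0,n]$ with $\beta(k)\le u$. Then $P\{\beta(X_A)\le u\}=\beta(k+1)\ge\max(u,2^{-n})$. The expectations of our bounds, summed over one group, are therefore at most
\[
\sum_{r\ge0}\int_0^1\{1-\max(u,2^{-n})\}^r\,du=\int_0^1\frac{du}{\max(u,2^{-n})}=1+n\log2\le2n.
\]
The other three minima are handled in the same way. Adding the four bounds gives $R^*_{l,s}\ge R_l(f_s)$ with $\sum_{s\in\mathcal N}\Ex R^*_{l,s}\le16n^42^l\le8n^52^l$.

\emph{Separation statistic.} Fix $w$, $\rho$ and the ordering, say with $\Phi$ on the left. Put
\[
U_t=\ind(f_t<w)+\ind(f_t\ge w,\ \xi_t=-1),\qquad V_t=\ind(f_t\ge w)+\ind(f_t<w,\ \xi_t=1).
\]
Then $\ind(Y_t<w)\le U_t$, $\ind(Y_t>w)\le V_t$ and $\Ex U_t+\Ex V_t=3/2$. Let $\Omega_s$ be the event that the two requirements defining $S_l$ hold at $s$ when the indicators are replaced by $U_t$ and $V_t$.

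Take $s<s'$ in one block with $m=s'-s-n\ge1$. The $m$ indices between the two windows are the nearest $m$ both in the right flank of $s$ and in the left flank of $s'$. Over these indices, either $\sum\Ex U_t\le m\rho$ or $\sum\Ex V_t\le m(3/2-\rho)$. By Hoeffding's inequality,
\[
\min\{P(\Omega_s),P(\Omega_{s'})\}\le\exp\{-2(m/n-n)_+^2/m\}\le\min(1,e^{4-2m/n^2}).
\]
Comparing each $s$ with a maximiser of $P(\Omega_s)$ in its block, we find that the sum of $P(\Omega_s)$ over the block is at most
\[
2n+1+2\int_0^\infty\min(1,e^{4-2m/n^2})\,dm=2n+1+5n^2\le7n^2 .
\]
There are at most $4n^3$ choices of $w$, $\rho$ and the ordering. Summing $\ind(\Omega_s)$ over them gives $S^*_{l,s}\ge S_l$ with $\sum_s\Ex S^*_{l,s}\le28n^52^l$.

Now take $W_s^*=1/T+(36n^5)^{-1}\sum_l4^{-l}(R^*_{l,s}+S^*_{l,s})$. It involves no $\xi_t$ from inside the window, and $\sum_{s\in\mathcal N}\Ex W_s^*\le1+\sum_{l\ge1}2^{-l}=2$. \hfill$\square$

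\begin{theorem}
\label{th:cover}
Under Assumption \ref{ass:z}, for every $T$, $f$ and $\alpha\in(0,1)$, all significant intervals contain a change-point with probability at least $1-\alpha$. In particular, FSP and FSP$_0$ are honest at level $\alpha$.
\end{theorem}

\noindent{\bf Proof.} Consider a window on which $f\equiv\theta$. Then $u_i(\theta)\le|\bar\xi_i|$, where $\bar\xi_i$ is the mean of $\xi$ over $A_i$. So $D(\theta)\le D^*=a\psi(|\bar\xi_1|)+b\psi(|\bar\xi_2|)$. By (\ref{eq:chernoff}), each of the two independent terms of $D^*$ is stochastically smaller than $\log2$ plus a standard exponential variable. It follows that $P(D^*\ge x)\le4(1+x)e^{-x}$ for $x\ge0$. The right side decreases in $x$, so $p^*=4(1+D^*)e^{-D^*}$ satisfies $p^*\le p(\theta)$ and $P(p^*\le u)\le u$ for all $u\ge0$.

If this window makes its interval significant, then $p^*\le\alpha n^{-3}W_s^*$. Since $p^*$ and $W_s^*$ are independent, this has probability at most $\alpha n^{-3}\Ex W^*_s$. Summing over $s\in\mathcal N$, the $n-1$ splits and $n$ gives at most $2\alpha\sum_{n\ge2}(n-1)n^{-3}<0.89\,\alpha$. \hfill$\square$

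\section{Detection consistency and lengths of FSP intervals}
\label{sec:len}

Throughout this section $N\ge1$. We write $\mathcal E(n_1,\ldots,n_N)$ for the event that exactly $N$ intervals are returned and that the $j$th from the left contains $\eta_j$ and has length at most $n_j$, for every $j$.

\subsection{A bound for general jumps and spacings}

We first record that nothing is lost relative to RNSP when the change-points are numerous or the jumps are small. The spacing condition is that of \citet{f24b}:
\begin{equation}
\label{eq:spacing}
\eta_1\ge n_1-1,\qquad T-\eta_N\ge n_N-1,\qquad\eta_{j+1}-\eta_j\ge n_j+n_{j+1}-2\quad(1\le j<N).
\end{equation}
With $d_j=|f_{\eta_j+1}-f_{\eta_j}|$, let
\[
\Delta_j=\min_{\eta_{j-1}<t\le\eta_{j+1}}\min\{P(Z_t<d_j/2),P(Z_t>-d_j/2)\}-1/2 .
\]
For i.i.d.\ continuous noise, this is the quantity $\Delta_j$ of that paper.

\begin{theorem}
\label{th:general}
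Let the $Z_t$ be independent with median zero, and let $\gamma\in(0,1)$. Suppose that the positive even integers $n_j$ satisfy (\ref{eq:spacing}) and, with $\Lambda_j=\log(4n_j^3T/\alpha)$,
\begin{equation}
\label{eq:general}
n_j^{1/2}\Delta_j\ge\{\Lambda_j+2\log(1+\Lambda_j)\}^{1/2}+\log^{1/2}\{2T/(\gamma n_j)\}.
\end{equation}
Then $P\{\mathcal E(n_1,\ldots,n_N)\}\ge1-\alpha-\gamma$, for both FSP and FSP$_0$.
\end{theorem}

If $\log\{1/(\alpha\gamma)\}=o(\log T)$, the inequality $(\sqrt x+\sqrt y)^2\le4(x/3+y)$ shows that (\ref{eq:general}) holds once $n_j\Delta_j^2\ge(16/3+o(1))\log T$. The corresponding constant in Corollary 4.1 of \citet{f24b} is $(1+\sqrt2)^2>16/3$, and that result needs identically distributed continuous noise.

\subsection{Optimal lengths}

Let $F$ be a continuous distribution function with $F(-v)<1/2<F(v)$ for all $v>0$. For $\kappa>0$, put $Q(\kappa)=\max_v\{F(v)-F(v-\kappa)\}$. For $v\in[0,\kappa]$ and $\lambda\in(0,1)$, define
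\begin{gather*}
x(v)=2F(v)-1,\qquad y(v)=1-2F(v-\kappa),\\
E_\lambda(v)=\lambda\psi(x(v))+(1-\lambda)\psi(y(v)),\qquad z_\lambda(v)=\psi^{-1}(E_\lambda(v)).
\end{gather*}
For a jump from $0$ to $\kappa$, the numbers $x(v)$ and $y(v)$ are the imbalances of the signs about the level $v$ on its two sides. The quantity $E_\lambda(v)$ is the evidence per observation against that level, when a fraction $\lambda$ of the window lies on the lower side. The two exponents that govern the lengths are
\begin{equation}
\label{eq:IJ}
I(\kappa)=\sup_{0<\lambda<1}\ \min_{0\le v\le\kappa}E_\lambda(v),\qquad
J(\kappa)=\sup_{0<\lambda<1}\ \min_{0\le v\le\kappa}K\big(z_\lambda(v),\,x(v)\vee y(v)\big).
\end{equation}
Both are positive. Also $J(\kappa)<\infty$ if $Q(\kappa)\le1/2$, because $x(\kappa/2)$ and $y(\kappa/2)$ are positive and their sum is at most $2Q(\kappa)$.

\begin{assumption}
\label{ass:len}
The function $F$, the number $B$ and the finite set $\mathcal K\subset(0,\infty)$ do not depend on $T$, and the following hold.
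\begin{enumerate}
\item[(a)] The $Z_t$ are independent, with $P(Z_t<v)\ge F(v)$ and $P(Z_t>-v)\ge1-F(-v)$ for all $v>0$.
\item[(b)] $\max_t|f_t|\le B$, and $|f_{\eta_j+1}-f_{\eta_j}|\ge\kappa_j$ with $\kappa_j\in\mathcal K$, for $j=1,\ldots,N$.
\end{enumerate}
\end{assumption}

Part (a) holds for i.i.d.\ noise with law $F$, and for heterogeneous or discrete noise that is at least as concentrated about zero. It implies Assumption \ref{ass:z}. Let $\delta=\min_{0\le j\le N}(\eta_{j+1}-\eta_j)$. None of $F$, $B$, $\mathcal K$ and $\delta$ is known to the procedure. The next two theorems are our main results.

\begin{theorem}
\label{th:upper}
Let Assumption \ref{ass:len} hold, let $\alpha,\gamma\in(0,1)$, possibly depending on $T$, and fix $\varepsilon>0$. There is a constant $C=C(F,B,\mathcal K)$ such that the following hold with
\[
\bar n=2\left\lceil C\log\frac{T}{\alpha\gamma\delta}\right\rceil .
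\]
\begin{enumerate}
\item[(i)] If $Q(\kappa_j)>1/2$ for all $j$ and $\delta\ge2\bar n$, then FSP satisfies $P\{\mathcal E(\bar n,\ldots,\bar n)\}\ge1-\alpha-\gamma$.
\item[(ii)] If $T\to\infty$ and $\log\{T/(\alpha\gamma\delta)\}=o(\log T)$, then FSP satisfies $P\{\mathcal E(n_1,\ldots,n_N)\}\ge1-\alpha-\gamma-o(1)$, where
\[
n_j=\begin{cases}\lfloor(1+\varepsilon)\log T/J(\kappa_j)\rfloor&\text{if }Q(\kappa_j)\le1/2,\\ \bar n&\text{if }Q(\kappa_j)>1/2.\end{cases}
\]
\item[(iii)] Under the conditions of (ii), FSP$_0$ satisfies $P\{\mathcal E(n_1,\ldots,n_N)\}\ge1-\alpha-o(1)$, where $n_j=\lfloor(1+\varepsilon)\log T/I(\kappa_j)\rfloor$.
\end{enumerate}
\end{theorem}

Part (i) is a finite-sample statement. For fixed $\alpha$ and $\gamma$, and spacings proportional to $T$, the length $\bar n$ is bounded.

For the converse, let $P_\eta$ be the law of $Y$ when the $Z_t$ are i.i.d.\ with law $F$ and $f_t=\kappa\,\ind(t>\eta)$. For a given procedure and $c>0$, let
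\[
\Pi_T(c)=\frac1{T-1}\sum_{\eta=1}^{T-1}P_\eta(\text{a returned interval contains $\eta$ and has length at most }c\log T).
\]

\begin{theorem}
\label{th:lower}
Fix $F$, $\kappa$ and an integer $k\ge1$, and consider a sequence of procedures at levels $\alpha=\alpha_T$. The procedures may depend on $F$ and $\kappa$. Then
\[
\Pi_T(c)\le k\alpha+o(1)\qquad\text{whenever}\qquad c<\frac{k}{k+1}\cdot\frac1{\mathcal J},
\]
in each of the following cases.
\begin{enumerate}
\item[(i)] The procedures are honest, $Q(\kappa)<1/2$ and $\mathcal J=J(\kappa)$.
\item[(ii)] The procedures are causally honest, $Q(\kappa)<1/2$ and $\mathcal J=K(x(\kappa),x(\kappa))$, which is finite.
\item[(iii)] The procedures are honest and rank-based, and $\mathcal J=I(\kappa)$.
\end{enumerate}
\end{theorem}

Suppose that $\alpha\to0$ with $\log(1/\alpha)=o(\log T)$, and that $Q(\kappa)<1/2$. Taking $\gamma=\alpha$ in Theorem \ref{th:upper}, FSP attains the length $(1+\varepsilon)\log T/J(\kappa)$ with probability tending to one. Taking $k$ large in Theorem \ref{th:lower}, every honest procedure attains $(1-\varepsilon)\log T/J(\kappa)$ with average probability tending to zero. The constant is therefore exact, and so is $1/I(\kappa)$ among rank-based procedures.

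For fixed $\alpha<1/2$, we may take any $k$ with $k\alpha<1-\alpha$. At $\alpha=0.05$, for instance, FSP is asymptotically within a factor $19/18$ of the shortest length attainable with probability $1-\alpha$. Part (ii) of Theorem \ref{th:lower} shows that the phase transition remains at the same place if the magnitudes of the noise are not allowed to depend on future signs.

\subsection{Comparison of the constants}

\begin{prop}
\label{prop:const}
Let $\Delta=\min\{F(\kappa/2)-1/2,\ 1/2-F(-\kappa/2)\}$. Then $J(\kappa)\ge4I(\kappa)$ and $J(\kappa)\ge(1+\sqrt2)^2\Delta^2$. If $F'(0)$ exists and is positive, then $I(\kappa)\sim F'(0)^2\kappa^2/2$ and $J(\kappa)\sim2F'(0)^2\kappa^2$ as $\kappa\to0$.
\end{prop}

The RNSP bound $(1+\sqrt2)^2\Delta^{-2}\log T$ thus exceeds $\log T/J(\kappa)$ by a factor of at least $(1+\sqrt2)^4>33$. For standard Gaussian noise and small $\kappa$, the lengths are the following multiples of $\kappa^{-2}\log T$.

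\begin{center}
\begin{tabular}{|l|c|}
\hline
bound for RNSP in \citet{f24b} & $8\pi(1+\sqrt2)^2\approx146.5$\\
best honest rank-based procedure (FSP$_0$) & $4\pi\approx12.6$\\
best honest procedure (FSP) & $\pi\approx3.1$\\
\hline
\end{tabular}
\end{center}

By way of comparison, the Gaussian two-sample $z$-statistic on a centred window has mean $\kappa\sqrt n/2$. It reaches the Bonferroni threshold $(2\log T)^{1/2}$ at $n=8\kappa^{-2}\log T$.

For a symmetric unimodal $F$, we have $Q(\kappa)>1/2$ exactly when $\kappa$ exceeds the interquartile range. This is about $1.349$ for standard Gaussian noise, and $2$ for standard Cauchy noise.

\section{Discussion}
\label{sec:disc}

{\em Finite samples.} The coverage of FSP holds for every $T$, but the gains from the flanks are large-sample effects. We have not optimised the polynomial factors in Definition \ref{def:sig}, and with the present ones the second term of (\ref{eq:W}) matters only for extremely long series. We report no simulations and do not claim a practical advantage at moderate $T$.

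{\em The grid.} The grid $\mathcal G_n$ makes FSP depend on the units of measurement, although neither its coverage nor $J$ nor the transition point does. Theorem \ref{th:lower}(iii) shows that some use of the data beyond their ranks is unavoidable.

{\em Scope of the lower bounds.} The proofs use the freedom allowed by the RNSP guarantee: signals with very many change-points, and noise with dependent magnitudes. They do not apply to procedures that need only be valid for independent noise. We leave open the lower bound at $Q(\kappa)=1/2$, the removal of the factor $k/(k+1)$ at fixed $\alpha$, and the exact constants for causally honest procedures, for vanishing jumps and for polynomially many change-points.

\appendix

\section{Proofs}

\begin{lemma}
\label{lem:search}
Let the integers $n_j\ge2$ satisfy (\ref{eq:spacing}). Suppose that every significant interval contains a change-point, and that each $\eta_j$ is contained in a significant interval $C_j$ of length at most $n_j$. Then $\mathcal E(n_1,\ldots,n_N)$ occurs.
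\end{lemma}

\noindent{\bf Proof.} An interval of length at most $n_j$ containing $\eta_j$ lies in $\bar C_j=[\eta_j-n_j+2,\eta_j+n_j-1]$. By (\ref{eq:spacing}), the $\bar C_j$ are disjoint. We show by induction that in every call $\textsc{FSP}(s,e)$, each $\eta_j$ contained in $[s,e]$ has $C_j\subseteq[s,e]$. This is true of the first call.

If $[s,e]$ contains no change-point, the call returns nothing. Otherwise it selects an interval, which contains some $\eta_j$. This interval is no longer than $C_j$, so it lies in $\bar C_j$. Every other $C_i\subseteq[s,e]$ then lies in $[s,\tilde s]$ or in $[\tilde e,e]$, and neither of these contains $\eta_j$. This completes the induction, and shows that each change-point is reported exactly once, with the required length. \hfill$\square$

\medskip
By Theorem \ref{th:cover} and Lemma \ref{lem:search}, the upper bounds reduce to showing that a window of length $n_j$, split at $\eta_j$, is significant with high probability. The definition of significance is symmetric under time reversal, so we treat upward jumps only. We drop the index $j$ and write $\mu=f_\eta$.

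\medskip
\noindent{\bf Proof of Theorem \ref{th:general}.} Take $a=b=n/2$. By (\ref{eq:spacing}), the window lies in the two segments adjacent to $\eta$. Let $w$ be the midpoint of their levels, and let $0<r\le n\Delta^2$. By Hoeffding's inequality, with probability at least $1-2e^{-r}$, the fraction of $A_1$ below $w$ and the fraction of $A_2$ above $w$ are both at least $1/2+\Delta-(r/n)^{1/2}$. Use $u_1$ for $\theta\ge w$ and $u_2$ for $\theta\le w$. As $\psi(u)\ge u^2/2$, we obtain
\begin{equation}
\label{eq:basic}
P\left\{\inf_\theta D(\theta)\ge(n^{1/2}\Delta-r^{1/2})^2\right\}\ge1-2e^{-r}.
\end{equation}
With $r=\log\{2T/(\gamma n)\}$, condition (\ref{eq:general}) gives $\inf_\theta D(\theta)\ge\Lambda+2\log(1+\Lambda)$ on this event. Since $\Lambda\ge1$, we have $1+\Lambda+2\log(1+\Lambda)\le(1+\Lambda)^2$. Hence $p(\theta)\le4e^{-\Lambda}=\alpha n^{-3}/T$ for all $\theta$. The $N$ windows are disjoint, so the failure probabilities $\gamma n_j/T$ sum to at most $\gamma$. \hfill$\square$

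\medskip
\noindent{\bf Proof of Theorem \ref{th:upper}.} In (i), and for large $T$ in (ii) and (iii), all the lengths lie between $2$ and $\delta/2$, so (\ref{eq:spacing}) holds and $\delta\ge4$. Let $l$ be the smallest index with $L_l\le\delta/2$. Then $2^{1-l}T>\delta/2-1\ge\delta/4$, so
\begin{equation}
\label{eq:scale}
4^{-l}\ge\delta^2/(64T^2).
\end{equation}
A window split at $\eta$ lies, together with its flanks at scale $l$, in the two adjacent segments. For $0<v<\kappa$, Assumption \ref{ass:len} gives
\begin{equation}
\label{eq:sides}
P(Y_t<\mu+v)\ge\frac{1+x(v)}2\ \text{ on the left},\qquad P(Y_t>\mu+v)\ge\frac{1+y(v)}2\ \text{ on the right}.
\end{equation}
Since $\mathcal K$ is finite and $|\mu|\le B$, all constants below can be chosen uniformly in $j$. Note also that $N\le T/\delta$ and $T/\delta\ge2$.

\emph{Part (i).} As $Q(\kappa)>1/2$, its maximiser $v$ lies in $(0,\kappa)$. By continuity there are $r,\zeta>0$, with $0<v-r<v+r<\kappa$, such that $p_1=F(v-r)$ and $p_2=1-F(v+r-\kappa)$ satisfy $p_1+p_2>3/2+4\zeta$. For $n$ larger than a constant, there are $w\in\mathcal G_n\cap[\mu+v-r,\mu+v+r]$ and an admissible $\rho\in[p_1-2\zeta,p_1-2\zeta+1/n]$, and
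\[
\rho+1/n\le p_1-\zeta,\qquad3/2-\rho+1/n\le p_2-\zeta .
\]
By (\ref{eq:sides}) and Hoeffding's inequality,
\[
P(S_l=0)\le2\sum_{m\ge1}e^{-2(m\zeta+n)^2/m}\le2e^{-4\zeta n}\sum_{m\ge1}e^{-2m\zeta^2}\le\zeta^{-2}e^{-4\zeta n}.
\]
Take $a=b=n/2$, and let $\Delta>0$ be as in Proposition \ref{prop:const}. The argument for (\ref{eq:basic}) gives $\inf_\theta D(\theta)\ge n\Delta^2/4$ with probability at least $1-2e^{-n\Delta^2/4}$. On this event and $\{S_l=1\}$, (\ref{eq:scale}) shows that the window is significant if
\[
4(1+n\Delta^2/4)e^{-n\Delta^2/4}\le\frac{\alpha\delta^2}{2304\,n^8T^2}.
\]
For $n=\bar n$ and $C$ large enough, this inequality holds and the two failure probabilities sum to at most $\gamma\delta/T$. A union bound over the change-points proves (i).

\emph{Part (ii).} Change-points with $Q(\kappa)>1/2$ are covered by the preceding argument, so suppose $Q(\kappa)\le1/2$. Choose $\lambda$ and $J'$ with
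\[
J(\kappa)/(1+\varepsilon)<J'<\min_vK(z_\lambda(v),x(v)\vee y(v)),
\]
and take $n=n_j$, $a=\lfloor\lambda n\rfloor$. Then $Te^{-nJ'}$ is bounded by a negative power of $T$ for large $T$.

For each $v\in[0,\kappa]$ we have $z_\lambda(v)>0$. By continuity we can choose first $z'\in(0,z_\lambda(v))$, and then $x'$ and $y'$, such that
\begin{equation}
\label{eq:slack}
E':=\lambda\psi(x')+(1-\lambda)\psi(y')>\psi(z'),\qquad K(z',x'\vee y')>J' .
\end{equation}
Here $0<x'<x(v)$, except that $x'=0$ if $v=0$, and $0<y'<y(v)$, except that $y'=0$ if $v=\kappa$. Next choose $r>0$ so that $v-2r>0$ and $x'<x(v-2r)$ if $v>0$, and so that $v+2r<\kappa$ and $y'<y(v+2r)$ if $v<\kappa$. Let $O_v=(v-r,v+r)$, with the left end replaced by $-\infty$ if $v=0$ and the right end by $\infty$ if $v=\kappa$. Finitely many of these sets cover $\mathbb R$, so it suffices to treat all $\theta\in\mu+O_v$ at once for a fixed $v$. For large $n$, these $\theta$ satisfy
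\[
\theta\ge\theta_-\ge\mu+v-2r\ \text{ if }v>0,\qquad\theta<\theta_+\le\mu+v+2r\ \text{ if }v<\kappa .
\]

Apply (\ref{eq:sides}) and Hoeffding's inequality at the levels $\mu+v\mp2r$. Outside an event of probability exponentially small in $n$, we get $u_1(\theta)\ge x'$ and $u_2(\theta)\ge y'$, and hence
\begin{equation}
\label{eq:Dlow}
D(\theta)\ge nE'-1\qquad\text{for all }\theta\in\mu+O_v .
\end{equation}

Suppose $x'\ge y'$, so that $v>0$; in the other case use the right flank and $\theta_+$. Let $k_0=\lceil n(1-z')/2\rceil$. By (\ref{eq:chernoff}), (\ref{eq:sides}) and (\ref{eq:slack}), the probability that some interval of length $n$ in the left flank has at most $k_0$ observations below $\mu+v-2r$ is at most $Te^{-nK(z'-2/n,x')}\le Te^{-nJ'}$, for large $n$. Outside this event $k_l(\theta)>k_0$ for all $\theta\in\mu+O_v$. The standard bound $P\{\mathrm{Bin}(n,1/2)=k_0\}\ge e^{-n\psi(|1-2k_0/n|)}/(n+1)$ then gives
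\[
R_l(\theta)\ge e^{-n\psi(z')}/(n+1).
\]
By (\ref{eq:scale}) and $\log\{T/(\alpha\delta)\}=o(n)$, it follows that $\alpha n^{-3}W(\theta)\ge e^{-n\psi(z')-o(n)}$. On the other hand, (\ref{eq:Dlow}) gives $p(\theta)\le e^{-nE'+o(n)}$. As $E'>\psi(z')$, the required inequality holds for large $T$.

The failure probability for one change-point is bounded by a negative power of $T$, and $N\le T/\delta=T^{o(1)}$. This proves (ii).

\emph{Part (iii).} Choose $\lambda$ and $I'$ with $I(\kappa)/(1+\varepsilon)<I'<\min_vE_\lambda(v)$. Repeat the argument up to (\ref{eq:Dlow}), with (\ref{eq:slack}) replaced by $E'>I'$. For large $T$ this gives $p(\theta)\le e^{-nI'}\le\alpha n^{-3}/T$ for all $\theta$, and the same union bound applies. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{th:lower}.} The idea is to build a random signal and noise whose sum looks like a sample from $P_\eta$, although the signal is constant around $\eta$.

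\emph{Reduction to one window.} Put $\ell=c\log T$. An interval of length at most $\ell$ containing $\eta$ lies in one of the $k$ windows $[\eta-a+1,\eta+b]$ with $a=\lceil i\ell/k\rceil$ and $b=\lceil(k+1-i)\ell/k\rceil$, $i=1,\ldots,k$. For each of them, $n=a+b$ satisfies $a/n\to\lambda\in(0,1)$ and $n/\log T\to c'=c(k+1)/k<1/\mathcal J$. Fix one such window, and let $\mathcal D_\eta$ be the event that a returned interval lies in it. It suffices to prove that the average of $P_\eta(\mathcal D_\eta)$ is at most $\alpha+o(1)$.

Let $m=\lfloor T/n\rfloor-1$. For an offset $\tau\in\{0,\ldots,n-1\}$, call $[\tau+(i-1)n+1,\tau+in]$ the $i$th \emph{slot}, $i=1,\ldots,m$, and put $\eta(i)=\tau+(i-1)n+a$. As $\tau$ and $i$ vary, $\eta(i)$ takes each value in $[1,T-1]$ once, apart from at most $2n$ values. So it suffices to show, uniformly in $\tau$, that
\begin{equation}
\label{eq:goal}
\frac1m\sum_{i=1}^mP_{\eta(i)}(\mathcal D_{\eta(i)})\le\alpha+o(1).
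\end{equation}

Let $G=F(\cdot-\kappa)$, and let $\Gamma=F^{\otimes a}\otimes G^{\otimes b}$ be the law of slot $i$ under $P_{\eta(i)}$. We will choose a level $v\in[0,\kappa]$ and a number $\zeta>0$, and abbreviate $x=x(v)$, $y=y(v)$, $E=E_\lambda(v)$. We identify $\sigma\in\{-1,1\}^n$ with the set of vectors in $\mathbb R^n$ whose signs about $v$ are $\sigma$. This gives meaning to $\Gamma(\sigma)$ and $\Gamma(\cdot\mid\sigma)$. Put
\[
\mathcal B=\{\sigma:2^n\Gamma(\sigma)\le e^{n(E+\zeta)}\}.
\]
Under $\Gamma$, the variable $\log\{2^n\Gamma(\sigma)\}$ is a sum of $n$ independent bounded terms with total mean $a\psi(x)+b\psi(y)$. Hence $\Gamma(\mathcal B)\to1$. Write $\mathcal B_i$ for the event that the data in slot $i$ belong to $\mathcal B$.

\emph{Part (i), step 1: parameters.} Choose $v$ to minimise $K(z_\lambda(v),x(v)\vee y(v))$, so that this quantity is less than $1/c'$. Since $x+y\le2Q(\kappa)<1$, we have $E<\log2$. Choose $\zeta$ so small that $z'=\psi^{-1}(E+2\zeta)$ is defined and $c'K(z',x\vee y)<1$. Put
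\[
h=\frac{\log T}m,\qquad q=he^{n(E+\zeta)},\qquad\epsilon=he^{nK(z',x\vee y)},\qquad\phi=2he^{-n\zeta}.
\]
Then $q\le\epsilon\to0$ and $m\phi\to0$. Let $\mathcal A$ be the set of $\sigma$ whose mean lies in $[-z',z']$. By (\ref{eq:chernoff}), a uniformly distributed $\sigma$ falls outside $\mathcal A$ with probability at most $2e^{-n(E+2\zeta)}=\phi/q$. For $\sigma\in\mathcal A$,
\[
2^nF^{\otimes n}(\sigma)\ge(1+x)^{n(1-z')/2}(1-x)^{n(1+z')/2}=e^{-n\{K(z',x)-\psi(z')\}},
\]
and the same holds for $G$ with $y$ in place of $x$. Therefore
\begin{equation}
\label{eq:hide}
q2^{-n}\le\epsilon\,M^{\otimes n}(\sigma)\qquad\text{for }\sigma\in\mathcal A,\ M\in\{F,G\}.
\end{equation}

\emph{Step 2: a random level compatible with both $F$ and $G$.} Let $c_0=1/\{1-Q(\kappa)\}\in(1,2)$ and $H=\min(1,c_0G)$, a continuous distribution function. Since $G\le F\le G+Q(\kappa)$, we have
\[
H\le c_0G\le c_0F,\qquad1-H=c_0\{1-Q(\kappa)-G\}_+\le c_0(1-F)\le c_0(1-G).
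\]
Call a law $M'$ \emph{admissible} if it has a density of at least $1-2\epsilon$ with respect to $F$, or with respect to $G$. Its distribution function is continuous, and satisfies $H\le c_1M'$ and $1-H\le c_1(1-M')$, where $c_1=c_0/(1-2\epsilon)<2$ for large $T$.

Let $f_t\sim H$, let $\xi_t$ be an independent Rademacher variable, and set
\begin{equation}
\label{eq:couple}
Y_t=(M')^{-1}\left(\frac{H(f_t)+\ind(\xi_t=1)}{2}\right).
\end{equation}
The argument of the quantile function is uniform on $(0,1)$, so $Y_t\sim M'$. Almost surely $0<H(f_t)<1$. If $\xi_t=-1$, then $H(Y_t)\le c_1H(f_t)/2<H(f_t)$. If $\xi_t=1$, then $1-H(Y_t)\le c_1\{1-H(f_t)\}/2<1-H(f_t)$. In both cases $\sign(Y_t-f_t)=\xi_t$.

\emph{Step 3: the signal and the data.} Independently, make each slot \emph{flat} with probability $q$ and \emph{rough} otherwise. On flat slots put $f_t=v$. At all other times draw $f_t$ independently from $H$. Let $\xi_1,\ldots,\xi_T$ be independent Rademacher variables, independent of $f$.

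We generate $Y$ from left to right. The construction has a current law $M$, which starts at $F$ and may \emph{switch}, at most once, to $G$. At times outside the slots, use (\ref{eq:couple}) with $M'=M$. Let $m'=\lfloor m-m/\log T\rfloor$. On entering slot $i$, put $h_i=1/(m-i+1)$ if $i\le m'$ and no switch has occurred, and $h_i=0$ otherwise. Note that $h_i\le h$.

Suppose that slot $i$ is flat, and let $\sigma$ be the vector of its $\xi_t$. Switch with probability $h_i2^n\Gamma(\sigma)\ind(\sigma\in\mathcal B)/q$, which is at most $1$. Draw the data in the slot from $\Gamma(\cdot\mid\sigma)$ if there is a switch, and from $M^{\otimes n}(\cdot\mid\sigma)$ if not.

We now average over the type and the signs of the slot, given the past. On the event of a switch, the data in the slot have the sub-probability law $h_i\Gamma(\cdot\cap\mathcal B)$. Let $\nu$ be their sub-probability law on the event that the slot is flat, there is no switch in it, and $\sigma\in\mathcal A$. By (\ref{eq:hide}), $\nu\le\epsilon M^{\otimes n}$. Its total mass satisfies $q-h_i-\phi\le|\nu|\le q$.

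Rough slots are used to cancel $\nu$ exactly. Define the probability measure
\[
\tilde M=\frac{(1-q+|\nu|)M^{\otimes n}-\nu}{1-q}.
\]
Its density with respect to $M^{\otimes n}$ lies between $(1-2\epsilon)/(1-q)$ and $1/(1-q)$. So the conditional law under $\tilde M$ of each coordinate, given the preceding ones, is admissible. In a rough slot, generate the $Y_t$ in turn by (\ref{eq:couple}), with $M'$ equal to this conditional law. The pairs $(f_t,\xi_t)$ are independent, so the data in a rough slot have law $\tilde M$. Consequently, on the event of no switch in slot $i$, their sub-probability law given the past is at least
\begin{equation}
\label{eq:cancel}
(1-q)\tilde M+\nu\ge(1-h_i-\phi)M^{\otimes n}\ge(1-h_i)(1-2\phi)M^{\otimes n},
\end{equation}
where we used $h_i\le1/2$ for large $T$.

\emph{Step 4: conclusion.} By construction $\sign(Y-f)=\xi$, and $\xi$ is independent of $f$. Applying honesty conditionally on $f$, the probability of returning an interval on which $f$ is constant is at most $\alpha$. Before the switch, $h_i\prod_{i'<i}(1-h_{i'})=1/m$ for $i\le m'$. Multiplying the bounds (\ref{eq:cancel}) over the other slots therefore gives
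\[
P(\text{switch in slot }i,\ Y\in\cdot\,)\ge m^{-1}(1-2\phi)^m\,P_{\eta(i)}(\,\cdot\cap\mathcal B_i),\qquad i\le m'.
\]
A switch occurs only in a flat slot, so on the event of a switch in slot $i$, $\mathcal D_{\eta(i)}$ implies an error. These events are disjoint for different $i$, and so
\[
\alpha\ge\frac{(1-2\phi)^m}m\sum_{i\le m'}\left\{P_{\eta(i)}(\mathcal D_{\eta(i)})-1+\Gamma(\mathcal B)\right\}.
\]
As $m\phi\to0$, $m'/m\to1$ and $\Gamma(\mathcal B)\to1$, this proves (\ref{eq:goal}).

\emph{Part (ii).} Use the same construction with $v=\kappa$. Then $y=0$ and $z_\lambda(v)\le x\le2Q(\kappa)<1$, so $c'K(z_\lambda(v),x)<1$, as step 1 requires. Since $G(v)=1/2$, the value $\Gamma(\sigma)$, and with it the switching probability, depends only on the first $a$ signs in the slot. Moreover, $\Gamma(\cdot\mid\sigma)$ and $F^{\otimes n}(\cdot\mid\sigma)$ are product measures with the same first $a$ factors, and each factor depends only on its own sign. The decision to switch can thus be taken just after time $\eta(i)$. Given $f$, the variables $Z_1,\ldots,Z_{t-1}$ are then functions of $\xi_1,\ldots,\xi_{t-1}$ and of independent randomisation. Causal honesty therefore suffices in step 4.

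\emph{Part (iii).} By continuity, choose $v\in(0,\kappa)$ and $\zeta$ with $c'(E+\zeta)<1$. The function $\mathcal L(\sigma)=2^n\Gamma(\sigma)\ind(\sigma\in\mathcal B)$ has maximum $o(m)$, and mean at most $1$ for uniform $\sigma$. Let $f$ be the staircase equal to $i$ on slot $i$, to $0$ before the first slot and to $m+1$ after the last. Let $\xi$ be a vector of independent Rademacher variables, with restriction $\xi^{(i)}$ to slot $i$.

Fix $\omega>0$. If $\sum_i\mathcal L(\xi^{(i)})\le(1+\omega)m$, select at most one slot, choosing slot $i$ with probability $\mathcal L(\xi^{(i)})/\{(1+\omega)m\}$. Otherwise select none. If no slot is selected, put $Y=f+\xi$.

If slot $i$ is selected, let $f'$ equal $0$ before it, $v$ on it and $\kappa$ after it. Draw $Y'$ from $P_{\eta(i)}$ conditioned on $\sign(Y'-f')=\xi$. Put $Y_t=g(Y'_t)$, where $g$ is a strictly increasing function that maps the real intervals
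\[
(-\infty,0),\ [0,v),\ [v,\kappa),\ [\kappa,\infty)\quad\text{into}\quad(-\infty,0),\ (i-1,i),\ (i,i+1),\ (m+1,\infty),
\]
respectively. Checking the times before, in and after slot $i$ shows that $\sign(Y-f)=\xi$. The procedure therefore errs on $Y$ with probability at most $\alpha$. Being rank-based, it gives the same output on $Y$ as on $Y'$.

On the event that slot $i$ is selected, $Y'$ has the sub-probability law
\[
\{(1+\omega)m\}^{-1}P_{\eta(i)}(\,\cdot\cap\mathcal B_i\cap\mathcal C_i),
\]
where $\mathcal C_i$ is the event that the sum of $\mathcal L$ over the slots of $\sign(Y'-f')$ is at most $(1+\omega)m$. Under $P_{\eta(i)}$, these signs are independent Rademacher variables outside slot $i$. The sum over the other slots thus has mean at most $m$ and variance at most $m\max\mathcal L=o(m^2)$, while slot $i$ contributes $o(m)$. By Chebyshev's inequality, $P_{\eta(i)}(\mathcal C_i)\to1$ uniformly in $i$ and $\tau$. Summing over $i$ as in step 4 bounds the left side of (\ref{eq:goal}) by $(1+\omega)\alpha+o(1)$. Since $\omega$ is arbitrary, the proof is complete. \hfill$\square$

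\medskip
\noindent{\bf Proof of Proposition \ref{prop:const}.} We have the expansions
\[
\psi(z)=\sum_{k\ge1}\frac{z^{2k}}{2k(2k-1)},\qquad K(z,z)=z\log\frac{1+z}{1-z}=\sum_{k\ge1}\frac{2z^{2k}}{2k-1}.
\]
So $K(z,z)\ge4\psi(z)$. Since $z_\lambda\le x\vee y$, it follows that $K(z_\lambda,x\vee y)\ge4E_\lambda$, and hence $J\ge4I$.

For every $v$ we have $x\vee y\ge2\Delta$. Thus $E_{1/2}\ge\psi(2\Delta)/2\ge\psi(\sqrt2\Delta)$, so $z_{1/2}\ge\sqrt2\Delta$. Pinsker's inequality gives $J\ge(\sqrt2\Delta+2\Delta)^2/2=(1+\sqrt2)^2\Delta^2$.

Finally, let $\kappa\to0$ and put $d=F'(0)\kappa$. Uniformly in $v$ and $\lambda$, we have $x+y\sim2d$, $E_\lambda\sim z_\lambda^2/2\sim\{\lambda x^2+(1-\lambda)y^2\}/2$ and $K(z_\lambda,x\vee y)\sim\{z_\lambda+(x\vee y)\}^2/2$. For $\lambda=1/2$ and every $v$, both $z_\lambda$ and $x\vee y$ are at least $(1+o(1))d$. For $v=\kappa/2$ and every $\lambda$, both equal $(1+o(1))d$. Hence $I\sim d^2/2$ and $J\sim2d^2$. \hfill$\square$

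\end{document}
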